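# Two Fault-Tolerance Results for Inexact Products of Non-Expansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for inexact products of non-expansive mappings usually require summable, or at least small, computational errors. We allow a fixed proportion of the evaluations, at unknown and adversarially chosen times, to be wrong by an arbitrary amount. Consider a product of $m$ non-expansive mappings of an infinite-dimensional Hilbert space which has a fixed point within distance $D$ of the starting point. If at most $k$ out of $mn+(m+1)k$ evaluations are wrong and the others are exact, then the smallest residual which a deterministic method can guarantee is exactly $2D/(n+1)$. For self-mappings of a bounded convex set in any normed space, we also allow the other evaluations to have errors up to a known level $\delta$. For every $\epsilon>0$ and every known proportion of faults below $1/(m+1)$, a residual of order $\delta^{1-\epsilon}$ is reached with a number of evaluations which is polynomial in $1/\delta$. The threshold $1/(m+1)$ is sharp.

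**Keywords:** convex feasibility; fault tolerance; inexact iteration; infinite product; non-expansive mapping

**MSC:** 47H09; 47H10; 47J26; 65Y20

## 1. Introduction

Many methods for feasibility and optimization problems repeatedly apply non-expansive mappings $T_1,\dots,T_m$ in order to approximate a fixed point of $T=T_m\cdots T_1$. The asymptotic behavior of such infinite products is not changed by summable errors [1–3], and this fact underlies the superiorization methodology [4]. There is also a substantial theory for errors which are small but not summable [5–8]. These results give no useful conclusion when large errors keep occurring, for instance because an inner solver sometimes fails or because data are corrupted. One such error can undo all the progress of an orbit.

We determine how many errors of this kind can be tolerated and what they cost. Our first result (Theorem 2) concerns deterministic methods in an infinite-dimensional Hilbert space, when every evaluation is either exact or arbitrary. It gives the exact worst-case residual and shows that *each wrong evaluation costs exactly $m+1$ evaluations*. Thus the optimal order $1/N$ after $N$ evaluations survives any proportion of faults below $1/(m+1)$. For a single mapping, almost half of the evaluations may be wrong.

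Our second result (Theorem 3) concerns bounded convex sets in arbitrary normed spaces, and no evaluation needs to be exact. Below the same threshold, the attainable residual is almost proportional to the error bound of the good evaluations, whatever the other errors are. As a consequence, in a uniformly smooth Banach space we obtain norm convergence to a fixed point, with a polynomial rate for the residual, when the errors are summable only outside an unknown set whose upper density has a known bound below $1/(m+1)$.

## 2. Preliminaries

Our starting point is the following result of Zaslavski [1], which extends a theorem of Butnariu, Reich and Zaslavski [2].

**Theorem 1.** *Let $K$ be a closed subset of a complete metric space $(X,\rho)$ and let $S_1,S_2,\ldots:K\to X$ be non-expansive. Suppose that, for every starting index, the distance between any two exact orbits which remain in $K$ tends to zero. Then the same is true for any two inexact orbits with summable errors, provided that $K$ contains a ball of a fixed radius around each of their points.*

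We now describe the errors studied in this paper. Let $T_1,\dots,T_m$ be non-expansive self-mappings of a metric space $(K,\rho)$ and put $T=T_m\cdots T_1$. The *residual* of $x\in K$ is $\rho(x,Tx)$.

An *evaluation* consists of choosing an index $a$ and a point $u\in K$ and receiving an *answer* $v\in K$. Its *error* is $\rho(v,T_au)$. Given $\delta\ge0$, an answer is *accurate* if its error is at most $\delta$, and it is a *fault* otherwise. A *method* is a deterministic rule which chooses each evaluation, and finally an output, on the basis of the previous answers. It knows $\delta$ and a bound on the number of faults, but not which answers are faults. The answers may be chosen by an adversary who knows the method, and a repeated question may receive different answers.

The obvious remedy for $k$ faults is to repeat each evaluation $2k+1$ times and take a majority vote. This multiplies the cost by $2k+1$, so it is useless when $k$ is proportional to the number $N$ of evaluations.

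Let us recall the closest earlier results. For one mapping of a Hilbert space and exact evaluations, Halpern's iteration [9] has residual at most $2D/(N+1)$, where $D$ is the initial distance to a fixed point [10,11]. Park and Ryu [12] proved that this is optimal.

For errors $\Delta_t$, Bravo, Cominetti and Pavez-Signé [6] obtained the rate $N^{-\min\{1/2,s\}}$ for the Krasnosel'skii–Mann iteration when $\sum_t t^s\Delta_t<\infty$. Yang et al. [13] showed that $\sum_t t\Delta_t<\infty$ is the sharp condition for the rate $1/N$ of a Halpern-type scheme. In normed spaces, Lee [8] proved a bound of order $D/N+\sum_{t\le N}\Delta_t/(N-t+1)$ for the dual Halpern iteration. When there are no faults, Lee's bound is sharper than our Theorem 3, but one late fault makes it useless. Stoyanov and Webster [14] treated large random faults in the iteration of a strict contraction by rejecting suspicious steps.

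Our model of faults comes from the theory of searching with lies [15,16]. The proofs borrow the cancellation of contradictory answers from the majority algorithm of Boyer and Moore [17], rewinding from interactive coding [18], and recursive regularization from Allen-Zhu [19]. They rest on the observation that two answers which violate non-expansiveness cannot both be correct, while wrong answers which pass a suitable list of comparisons need not be detected at all.

## 3. An Exact Result in a Hilbert Space

In this section $\delta=0$, so every answer is either exact or a fault. Let $H$ be a real Hilbert space, $z\in H$ and $D>0$. Denote by $\mathcal A$ the set of all $m$-tuples of non-expansive self-mappings of $H$ whose product $T$ has a fixed point $x^*$ with $\|x^*-z\|\le D$.

**Theorem 2.** *Let $m,n\ge1$ and $k\ge0$ be integers and let*

$$N=mn+(m+1)k.$$

*(i) There is a method which makes $N$ evaluations and, for every tuple in $\mathcal A$ and all answers containing at most $k$ faults, outputs a point $x$ with*

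$$\|x-Tx\|\le \frac{2D}{n+1}.$$

*(ii) Assume that $H$ is infinite-dimensional. For every method which makes $N$ evaluations, there are a tuple in $\mathcal A$ and answers containing at most $k$ faults for which the output satisfies*

$$\|x-Tx\|\ge \frac{2D}{n+1}.$$

The case $m=1$, $k=0$ is the result of [10–12]. Pierra's product space construction [20] gives an application to the convex feasibility problem.

**Corollary 1.** *Let closed convex sets $C_1,\dots,C_m\subset H$ have a common point $c$ with $\|c-z\|\le D$. From $mn+(m+1)k$ projections onto these sets, of which at most $k$ are wrong and the others are exact, one can compute a point $\bar x$ with*

$$\frac1m\sum_{a=1}^m \operatorname{dist}(\bar x,C_a)^2\le\frac{D^2}{(n+1)^2}.$$

**Proof.** Give $H^m$ the norm $(m^{-1}\sum_a\|x_a\|^2)^{1/2}$ and let $\bar x$ be the mean of the coordinates of $\mathbf x\in H^m$. Let $R$ be the reflection in the diagonal and let $R_a$ apply $2P_{C_a}-I$ to the $a$-th coordinate. Put $T_1=R_1R$ and $T_a=R_a$ for $a>1$. Each of these non-expansive mappings requires one projection, and $T$ fixes $(c,\dots,c)$. The $a$-th coordinate of $\mathbf x-T\mathbf x$ is $2(\bar x-P_{C_a}(2\bar x-x_a))$, whose norm is at least $2\operatorname{dist}(\bar x,C_a)$. Apply Theorem 2(i) with the starting point $(z,\dots,z)$. $\square$

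For summable errors, non-expansiveness can often be replaced by Fejér monotonicity [21]. This is impossible here.

**Example 1.** Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, $d\ge2$, and put $\eta=1/(2d)$. Let $U_i$ be the set of points $x$ for which $i$ is the first index with $x_i\ge\eta$. Define $F(x)=x-\eta e_i$ on $U_i$, and $F(x)=x+\eta(1,\dots,1)$ outside all these sets. Let $F_i$ equal $e_i$ on $U_i$ and $F$ elsewhere. In each case $\langle x-F_ix,F_ix-e_i\rangle\ge0$, so

$$\|F_ix-e_i\|^2\le\|x-e_i\|^2-\|x-F_ix\|^2.$$

Answer $N$ questions according to $F$. Among the sets $U_i$ which do not contain the output, one contains at most $N/(d-1)$ of the questions. For the corresponding $F_i$ there are at most $N/(d-1)$ faults, and the residual is at least $1/(2d)$, however large $N$ is. Hence no positive proportion of faults can be tolerated for such mappings in all dimensions.

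## 4. Proof of Theorem 2

We begin with a lemma which holds in any metric space and will be used for both theorems.

A *schedule* consists of *rounds* $1,\dots,n$. Round $j$ specifies a point $x_j\in K$ as a function of $y_1,\dots,y_{j-1}\in K$, where $y_i$ is thought of as an approximation of $Tx_i$. It also has a fixed *weight* $w_j>0$ and a fixed set $\Gamma(j)\subset\{1,\dots,j-1\}$ of earlier rounds with which it is *compared*. Given $\theta\ge0$, we call the schedule *$\theta$-balanced* if every $i<n$ has one of the following properties:

(a) There is $i^*\in\{i,\dots,n\}$ such that $i\in\Gamma(j)$ only if $j\le i^*$, and $w_{i+1}+\dots+w_{i^*}\le\theta w_i$;

(b) $i\in\Gamma(j)$ only if $j=i+1$, and $w_i\le w_{i+1}\le(1+\theta)w_i$.

**Lemma 1.** *Let a $\theta$-balanced schedule with integer weights be given and let*

$$N\ge m(w_1+\dots+w_n)+(m+1+m\theta)k. \tag{1}$$

*There is a method which makes $N$ evaluations and, if at most $k$ answers are faults, finds pairs $(x_j,y_j)$, $j=1,\dots,n$, which follow the schedule and satisfy*

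$$\rho(y_i,y_j)\le\rho(x_i,x_j)+6m\delta\quad\text{for all } i\in\Gamma(j), \tag{2}$$

$$\rho(y_n,Tx_n)\le 12m\delta N/w_n. \tag{3}$$

**Proof.** Extend the schedule by setting $x_j=x_n$, $w_j=w_n$ and $\Gamma(j)=\{j-1\}$ for $j>n$. Then (b) holds for all $i\ge n$.

Divide round $j$ into *cells* $(j,1),\dots,(j,m)$ and order all cells lexicographically. At each moment, a finite initial segment of the cells is *accepted* and the next cell is *current*. Each of these cells has a *bag* of stored answers, and each accepted cell has a value $u_{j,a}$. We put $u_{j,0}=x_j$ and $y_j=u_{j,m}$. Initially the cell $(1,1)$ is current and its bag is empty.

When $(j,a)$ is current, the method evaluates $T_a$ at $u_{j,a-1}$ and treats the answer $v$ as follows.

1. If the current bag contains an answer $v'$ with $\rho(v,v')>2\delta$, discard $v$ and $v'$ as a *pair*. Otherwise put $v$ in the bag.

2. If the current bag now has $w_j$ answers, test whether
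$$\rho(v,u_{i,a})\le\rho(u_{j,a-1},u_{i,a-1})+6\delta\quad\text{for all } i\in\Gamma(j). \tag{4}$$
If so, accept the cell with the value $u_{j,a}=v$.

3. If the test fails, choose an $i$ which violates (4). Discard pairs consisting of one answer from the bag of $(i,a)$ and one from the bag of $(j,a)$ until at least one of these bags is empty. If the bag of $(i,a)$ is empty, perform a *rollback*: discard the answers in all later cells and make $(i,a)$ current.

The value of an accepted or tested cell is within $2\delta$ of every answer in its bag. If the bag contains an accurate answer, the value is therefore within $3\delta$ of the true value of $T_a$. Since $T_a$ is non-expansive, every discarded pair contains a fault. Let $c$ be the number of pairs discarded during the $N$ evaluations. Then $c\le k$, and at most $k-c$ stored answers are faults.

Next we count the answers discarded without a partner in a rollback to $(i,a)$. If (a) holds for $i$, there are at most $(m-1)w_i+m\theta w_i$ of them. If (b) holds, the first failed test against $(i,a)$ empties its bag, because $w_{i+1}\ge w_i$. The number of unpaired answers is then at most

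$$(m-a)w_i+(a-1)w_{i+1}+(w_{i+1}-w_i)\le(m-1+m\theta)w_i.$$

In both cases, $w_i$ pairs have been formed with $(i,a)$ as the earlier cell since it was last accepted. Different rollbacks correspond to disjoint collections of pairs. Hence at most $(m+1+m\theta)c$ answers are discarded in all. By (1), the number of stored answers is at least

$$m(w_1+\dots+w_n)+m(k-c).$$

Let $h$ be the number of rounds with index at least $n$ whose cells are all accepted at the end. The current bag is not full, so fewer than $m(w_1+\dots+w_n)+mhw_n$ answers are stored. It follows that

$$hw_n>k-c.$$

In particular, the first $n$ rounds are accepted. Summing (4) over $a$ gives (2).

By (b), the bags of the rounds $n,\dots,n+h-1$ are full. Thus $mhw_n\le N$, and for every $a$ there is $l\in\{n,\dots,n+h-1\}$ such that the bag of $(l,a)$ contains an accurate answer. All these rounds start at the same point, so (4) gives $\rho(u_{l,a'},u_{n,a'})\le6m\delta(h-1)$ for $a'=0,\dots,m$. Consequently,

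$$\rho(u_{n,a},T_au_{n,a-1})\le3\delta+12m\delta(h-1)\le12\delta N/w_n.$$

Summing over $a$ and using non-expansiveness, we obtain (3). $\square$

**Proof of part (i).** We may assume that $z=0$. Use the schedule of Halpern's iteration,

$$x_1=0,\qquad x_{j+1}=\frac{j}{j+1}\,y_j, \tag{5}$$

with $n$ rounds of weight $1$, each compared with its predecessor. It is $0$-balanced. Lemma 1 with $\delta=\theta=0$ gives

$$\|y_{j+1}-y_j\|\le\|x_{j+1}-x_j\| \tag{6}$$

for $j<n$, and $y_n=Tx_n$. Output the point $x_{n+1}$ defined by (5). For the analysis, put $y_{n+1}=Tx_{n+1}$. Then (6) also holds for $j=n$.

The values $y_1,\dots,y_{n-1}$ may be wrong, but the known potential for Halpern's iteration (see [12]) needs only (6). Put

$$g_j=x_j-y_j,\qquad V_j=\tfrac12j(j-1)\|g_j\|^2+j\langle g_j,x_j\rangle.$$

By (5),

$$(j+1)(x_{j+1}-x_j)=-x_j-jg_j,\qquad j(x_{j+1}-x_j)=-x_{j+1}-jg_j.$$

These identities and (6) yield

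$$V_j-V_{j+1}=j(j+1)\Big(\langle g_{j+1}-g_j,x_{j+1}-x_j\rangle-\tfrac12\|g_{j+1}-g_j\|^2\Big)\ge0.$$

Hence $V_{n+1}\le V_1=0$. With $g=g_{n+1}$, this means that $\frac n2\|g\|^2+\langle g,x_{n+1}\rangle\le0$. Since $\|Tx_{n+1}-x^*\|\le\|x_{n+1}-x^*\|$, we also have $\langle g,x_{n+1}-x^*\rangle\ge\frac12\|g\|^2$. Therefore

$$\frac{n+1}{2}\|g\|^2\le-\langle g,x^*\rangle\le D\|g\|,$$

which proves (i).

For part (ii) we need another lemma.

**Lemma 2.** *Let $W_0$ be an $m$-tuple of mappings and, for $a=1,\dots,m$, let $W_a$ differ from $W_0$ only in its $a$-th mapping. Any method making at most $(m+1)k+m-1$ evaluations can be answered so that, for some $a$, at most $k$ answers are wrong for $W_0$ and at most $k$ are wrong for $W_a$.*

**Proof.** Answer according to $W_0$ until a question arrives with which every mapping would have been evaluated at least $k+1$ times. If this never happens, take an index $a$ which was used at most $k$ times.

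Otherwise let $a$ be the index of that question. It has been used exactly $k$ times before, and at least $(m-1)(k+1)+k$ evaluations have been made. So at most $k$ evaluations remain, including the present one. Answer them according to $W_a$. $\square$

**Proof of part (ii).** We split the signed cyclic shift used in [12] among the $m$ mappings. Again let $z=0$, and put $\sigma=D/\sqrt{n+1}$ and $P=m(n+1)$. Given orthonormal vectors $v_0,\dots,v_{P-1}$, set $v_P=-v_0$ and

$$L_ax=\sum_{\substack{0\le l<P\\ l\equiv a-1\ (\mathrm{mod}\ m)}}\langle x,v_l\rangle v_{l+1}.$$

Define $T_a=L_a$ for $a<m$ and $T_mx=L_mx+2\sigma v_0$. These mappings are non-expansive. With $e_j=v_{jm}$, their product is

$$Tx=\sum_{j=0}^{n-1}\langle x,e_j\rangle e_{j+1}+\big(2\sigma-\langle x,e_n\rangle\big)e_0.$$

It fixes the point $\sigma(e_0+\dots+e_n)$, which has norm $D$. Moreover,

$$\langle x-Tx,e_0+\dots+e_n\rangle=2\langle x,e_n\rangle-2\sigma.$$

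Consequently,

$$\|x-Tx\|\ge\frac{2D}{n+1}\quad\text{whenever }\langle x,e_n\rangle\le0. \tag{7}$$

The vectors are chosen while the method runs. Let $N_0=(n-1)m+1$. For $t=1,\dots,N_0$, after seeing the $t$-th point of evaluation $q_t$, choose $v_{t-1}$ orthogonal to $q_1,\dots,q_t$ and to the earlier vectors. Answer by the formula for $T_a$, keeping in the sum only the terms with $l\le t-2$. After these $N_0$ evaluations, choose the remaining vectors orthogonal to $q_1,\dots,q_{N_0}$. Then $\langle q_t,v_l\rangle=0$ for $t-1\le l<P$, so all the answers so far are exact for the resulting tuple $W_0\in\mathcal A$.

Let $W_a\in\mathcal A$ be the tuple obtained by changing the signs of the vectors

$$v_l,\qquad (n-1)m+a\le l\le nm+a-1.$$

All these indices are at least $N_0$, so the first $N_0$ answers are exact for $W_a$ as well. A term $\langle x,v_l\rangle v_{l+1}$ changes only if $l=(n-1)m+a-1$ or $l=nm+a-1$. Both of these terms belong to $L_a$, so $W_a$ differs from $W_0$ only in its $a$-th mapping.

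There remain $(m+1)k+m-1$ evaluations. By Lemma 2, they can be answered with at most $k$ faults both for $W_0$ and for some $W_a$. The vector $e_n=v_{nm}$ has opposite signs in these two tuples. Hence (7) applies to the output for at least one of them. This completes the proof of Theorem 2. $\square$

## 5. A Result in a Normed Space

Let $K$ be a non-empty convex subset of a real normed space $E$, with diameter at most $D>0$. Let $T_1,\dots,T_m:K\to K$ be non-expansive. Recall that all answers belong to $K$.

**Theorem 3.** *Let $m\ge1$, $0<\epsilon<1$ and $0\le\gamma<1/(m+1)$. There are $\alpha>0$ and $C>0$, depending only on $m$, $\epsilon$ and $\gamma$, with the following property. For every $N\ge1$ and $\delta\in[0,D]$, there is a method which makes $N$ evaluations and outputs a point $x\in K$ satisfying*

$$\|x-Tx\|\le C\big(DN^{-\alpha}+D^{\epsilon}\delta^{1-\epsilon}\big) \tag{8}$$

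*whenever at most $\gamma N$ of the errors exceed $\delta$. Moreover, there is $\gamma_0=\gamma_0(m,\epsilon)>0$ such that one can take $\alpha=1-\epsilon$ if $\gamma\le\gamma_0$.*

**Remark 1.** The threshold $1/(m+1)$ is sharp already for $K=[-1,1]$ and $\delta=0$. Let all the mappings of $W_0$ be $x\mapsto\min\{x+1/m,1\}$, and obtain $W_a$ by replacing the $a$-th mapping by the constant $-1$. The products are $\min\{x+1,1\}$ and the constant $-a/m$. Every point has residual at least $1/2$ for one of them. By Lemma 2, no method guarantees a smaller residual if $N\le(m+1)k+m-1$.

The exponent of $\delta$ cannot exceed $1$. Indeed, for $m=1$ and $\delta\le1$, the answer $v=u$ is accurate both for $\min\{x+\delta,1\}$ and for $\max\{x-\delta,-1\}$, and every point has residual $\delta$ for one of these mappings.

The next result weakens the summability assumption discussed in Section 2. Its method knows neither the errors nor the exceptional set.

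**Corollary 2.** *Let $0\le\gamma<1/(m+1)$. There are $\beta>0$ and a method which names a point $\xi_t\in K$ after the $t$-th evaluation, for every $t$, with the following property. If the errors $\Delta_t$ satisfy*

$$\sum_{t\notin F}\Delta_t<\infty$$

*for some set $F$ of upper density at most $\gamma$, then $\|\xi_t-T\xi_t\|=O(t^{-\beta})$. If, in addition, $E$ is a uniformly smooth Banach space and $K$ is closed, then $\xi_t$ converges in norm to a fixed point of $T$. Any prescribed $\beta<1$ is attainable if $\gamma$ is sufficiently small in terms of $m$ and $\beta$.*

## 6. Proof of Theorem 3

If only consecutive rounds are compared, the tolerances in (2) accumulate. If all pairs of rounds are compared, balancing the schedule for a fixed $\theta$ requires exponentially large weights. We avoid both difficulties with a recursive schedule.

Fix $z\in K$ and an integer $p$ so large that the numbers

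$$\Lambda=2^p,\qquad A=64p,\qquad L=4p\Lambda,\qquad \nu=2L(p+1)$$

satisfy

$$A\le\Lambda^{\epsilon},\qquad 6\nu\le\Lambda^{1+\epsilon}. \tag{9}$$

In particular, $\Lambda\ge A\ge64$. An integer $b\ge1$ will be chosen in Step 3.

Put $\tau=6m\delta$. We identify a round with its pair $d=(x,y)$, write $y(d)=y$, and define

$$Z_\mu(d)=\mu x-(\mu-1)y,\qquad\mu\ge1.$$

Then

$$Z_{\Lambda\mu}(d)=\Lambda Z_\mu(d)-(\Lambda-1)y(d). \tag{10}$$

If two rounds $d,d'$ satisfy (2), then multiplying (2) by $\mu$ and using the triangle inequality gives

$$\|y(d)-y(d')\|\le\|Z_\mu(d)-Z_\mu(d')\|+\mu\tau. \tag{11}$$

**Step 1. The schedule.** We define procedures $\mathcal P_j(\zeta,d)$ and $\mathcal P_j^+(\zeta,d)$, where $\zeta\in K$ and $d$ is an earlier round. Each procedure appends rounds to the schedule and returns the last of them. Its aim is to return a round $e$ for which $Z_{\Lambda^j}(e)$ is close to $\zeta$.

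The procedure $\mathcal P_0(\zeta,d)$ consists of one round at the point $\zeta$.

The procedure $\mathcal P_j^+(\zeta,d)$ runs $\mathcal P_j(\zeta,d)$ and then appends a *tail* of $b$ rounds at the same point as the returned round. Each round of the tail is compared with its predecessor.

The procedure $\mathcal P_{j+1}(\zeta,d)$ sets $\zeta_p=\zeta$ and performs stages $i=p,p-1,\dots,0$. Stage $i$ sets $y^0=y(d)$ and computes, for $l=1,\dots,L$,

$$q^l=2^{-i}\zeta_i+(1-2^{-i})y^{l-1},\qquad d'=\mathcal P_j^+(q^l,d),\qquad d''=\mathcal P_j^+(q^l,d'),\qquad y^l=y(d'').$$

If $i\ge1$, the stage ends by setting $\zeta_{i-1}=(\zeta_i+y^L)/2$. The $\nu$ rounds $d',d''$ obtained in this way are the *principal rounds* of the call. They are compared with each other and with $d$.

Finally, let $J\ge1$ and $\lambda=\Lambda^J$. The whole schedule starts with a round $d_0$ at the point $z$ and continues with

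$$d_l=\mathcal P_J^+(z,d_{l-1}),\qquad l=1,\dots,J.$$

All its points belong to $K$ by convexity. Its length and its comparisons do not depend on the answers.

**Step 2. What the comparisons imply.** The following lemma does not assume that any value $y(d)$ is accurate.

**Lemma 3.** *Assume that (2) holds for the schedule. Put $\mu=\Lambda^j$ and $r_j=(A\Lambda)^jb\tau$. If a call $\mathcal P_j(\zeta,d)$ returns $e$, then*

$$\|Z_\mu(e)-\zeta\|\le\Lambda^{-2}\|Z_\mu(d)-\zeta\|+r_j. \tag{12}$$

*For $\mathcal P_j^+$, the same holds with $2r_j$ in place of $r_j$.*

**Proof.** A tail changes $y$ by at most $b\tau$, and so it changes $Z_\mu$ by at most $\mu b\tau\le r_j$. Thus the second assertion follows from the first.

For $j=0$, the left side of (12) is zero. Assume that the lemma holds for $j$, and consider a call $\mathcal P_{j+1}(\zeta,d)$. Put

$$q^0=Z_\mu(d),\qquad R=\|Z_{\Lambda\mu}(d)-\zeta\|,\qquad s=8r_j+8\Lambda^{-4}R.$$

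Embed $E$ linearly and isometrically in a space $Y=\ell_\infty(I)$. Let $\mathcal D$ consist of $d$ and the principal rounds of the call. Following McShane [22], define a non-expansive mapping $S:Y\to Y$ coordinatewise by

$$(Sq)_\iota=\min_{f\in\mathcal D}\big\{y(f)_\iota+\|q-Z_\mu(f)\|\big\}.$$

By (11),

$$\|S(Z_\mu(f))-y(f)\|\le\mu\tau\le r_j,\qquad f\in\mathcal D. \tag{13}$$

For $t\ge1$ and $\xi\in Y$, the contraction principle gives a unique $\bar q\in Y$ with $t\bar q-(t-1)S\bar q=\xi$. Since $S$ is non-expansive,

$$\|q-\bar q\|\le\|tq-(t-1)Sq-\xi\|,\qquad q\in Y. \tag{14}$$

Let $\bar q_i$ be this solution for $t=2^i$ and $\xi=\zeta_i$. Put $\bar y_i=S\bar q_i$ and $\bar v_i=\bar q_i-\bar y_i$, so that $\zeta_i=\bar y_i+2^i\bar v_i$. By (10), (13) and (14),

$$\|q^0-\bar q_p\|\le R+\Lambda s. \tag{15}$$

Consider stage $i$ and suppose that

$$\|q^0-\bar q_i\|\le R+3\Lambda s. \tag{16}$$

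We show by induction on $l$ that

$$\|q^l-\bar q_i\|\le(1-2^{-i})^l(R+3\Lambda s)+(2^i-1)s,\qquad \|y^l-Sq^l\|\le s, \tag{17}$$

where $0^0=1$. For $l=0$, this follows from (13) and (16). If (17) holds for $l-1$, then

$$\|q^l-\bar q_i\|\le(1-2^{-i})\big(\|q^{l-1}-\bar q_i\|+s\big),$$

which gives its first inequality for $l$. In particular, $\|q^l-q^0\|\le2R+7\Lambda s$. Applying the lemma for $\mathcal P_j^+$ twice, we obtain

$$\|Z_\mu(d'')-q^l\|\le\Lambda^{-4}(2R+7\Lambda s)+3r_j\le s-r_j. \tag{18}$$

Together with (13), this gives the second inequality in (17).

We have $R+3\Lambda s\le\Lambda^4s$ and $(1-2^{-i})^L\le \exp(-4p)\le\Lambda^{-4}$. Hence (17) implies

$$\|y^L-\bar y_i\|\le2^{i+1}s.$$

If $i\ge1$, it follows that $\zeta_{i-1}$ is within $2^is$ of $(\zeta_i+\bar y_i)/2=\bar y_i+2^{i-1}\bar v_i$. Apply (14) with $t=2^{i-1}$, $\xi=\zeta_{i-1}$ and $q=\bar q_i$. Since $2^{i-1}\bar v_{i-1}=\zeta_{i-1}-\bar y_{i-1}$, we get

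$$\|\bar q_{i-1}-\bar q_i\|\le2^is,\qquad\|\bar y_{i-1}-\bar y_i\|\le2^is,\qquad\|\bar v_{i-1}-\bar v_i\|\le4s. \tag{19}$$

As $\sum_{i=1}^p2^i<2\Lambda$, relations (15) and (19) establish (16) successively for $i=p,\dots,0$.

In stage $0$ we have $q^L=\zeta_0=\bar q_0$. By (10), (17) and (18), the returned round $e$ satisfies

$$\|Z_{\Lambda\mu}(e)-(\bar y_0+\Lambda\bar v_0)\|\le2\Lambda s.$$

By (19), the point $\bar y_0+\Lambda\bar v_0$ is within $2\Lambda s+4p\Lambda s$ of $\bar y_p+\Lambda\bar v_p=\zeta$. Therefore

$$\|Z_{\Lambda\mu}(e)-\zeta\|\le8p\Lambda s=A\Lambda r_j+A\Lambda^{-3}R\le r_{j+1}+\Lambda^{-2}R. \qquad\square$$

Since $\|Z_\lambda(d_0)-z\|\le\lambda D$, applying Lemma 3 to the $J$ outer calls shows that (2) implies

$$\|Z_\lambda(d_J)-z\|\le D/\lambda+3\lambda A^Jb\tau. \tag{20}$$

**Step 3. The weights.** Choose $\theta>0$ with

$$c_0:=1-(m+1+2m\theta)\gamma>0.$$

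Put

$$\kappa=1+\frac{b+1}{\theta},\qquad G=\nu(b+1)\kappa^\nu,$$

and choose $b$ so that

$$G\kappa^\nu\le(1+\theta)^b. \tag{21}$$

This is possible because the left side is a polynomial in $b$. Define $\alpha>0$ by $\Lambda^{1/\alpha}=2G$.

If $\gamma\le\gamma_0:=1/(2(m+1+16m\nu))$, we may take $\theta=8\nu$ and $b=1$. Then $\kappa^\nu\le \exp(1/4)$, so (21) holds and $G\le3\nu$. In this case (9) gives $\alpha\ge1/(1+\epsilon)>1-\epsilon$.

We first assign real weights $\omega_i$ as follows.

- The round of a call $\mathcal P_0$ has weight $G^{-1}$.
- The $t$-th principal round of a call $\mathcal P_{j+1}$ has weight $G^j\kappa^{\nu-t}$.
- The rounds $d_0,\dots,d_J$ have weight $\kappa G^J$.
- Along each tail of $\mathcal P_j^+$, the weights increase geometrically from the weight $G^{j-1}$ of the round returned by $\mathcal P_j$ to the weight prescribed above for the last round of the tail.

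By (21), consecutive weights along a tail have ratio between $1$ and $1+\theta$. So (b) holds for the round returned by any call $\mathcal P_j$ and for all rounds of a tail except possibly the last.

A call $\mathcal P_j$ has total weight at most $G^j$. This is clear for $j=0$. If it holds for $j$, then the $t$-th call of $\mathcal P_j^+$ inside $\mathcal P_{j+1}$ has total weight at most $(b+1)G^j\kappa^{\nu-t}$, and the sum over $t$ is at most $G^{j+1}$.

For $t<\nu$, every later round compared with the $t$-th principal round lies inside the same call of $\mathcal P_{j+1}$. The rest of that call has total weight at most

$$(b+1)G^j\sum_{t'=t+1}^{\nu}\kappa^{\nu-t'}\le\theta G^j\kappa^{\nu-t},$$

so (a) holds. For $l<J$, every later round compared with $d_l$ lies in the next call of $\mathcal P_J$, whose total weight is at most $G^J\le\theta\kappa G^J$. So (a) holds for $d_l$ too.

Thus the schedule is $\theta$-balanced. Its total weight is at most

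$$\Omega=(J+1)(b+1)\kappa G^J.$$

**Step 4. Completion of the proof.** From now on, $C$ and $C_1$ denote constants depending only on $m$, $\epsilon$ and $\gamma$. Put

$$c=\frac{c_0N}{m\Omega},\qquad w_i=\lfloor c\,\omega_i\rfloor,\qquad k=\lfloor\gamma N\rfloor.$$

Since $\omega_i\ge G^{-1}$ and $J+1\le2^J$, there is $C_1$ such that $c\,\omega_i\ge2+1/\theta$ for all $i$ whenever

$$N\ge C_1(2G)^J=C_1\lambda^{1/\alpha}. \tag{22}$$

In that case,

$$w_i\le c\,\omega_i\le\frac{1+2\theta}{1+\theta}\,w_i.$$

Rounding down preserves the order of the weights, so the schedule with weights $w_i$ is $2\theta$-balanced. Also $m\sum_iw_i\le c_0N$, so (1) holds with $2\theta$ in place of $\theta$. The last weight satisfies $N/w_n\le C(J+1)\le CA^J$.

Apply Lemma 1 and output the point $x$ of the last round $d_J$. By (3), (9) and (20),

$$\|\lambda x-(\lambda-1)Tx-z\|\le D/\lambda+C\lambda^{1+\epsilon}\delta. \tag{23}$$

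Since $\|Tx-z\|\le D$, it follows that

$$\|x-Tx\|\le2D/\lambda+C\lambda^\epsilon\delta. \tag{24}$$

Choose the largest $J\ge1$ for which (22) holds and $\lambda\delta\le D$. By maximality, $D/\lambda\le C(DN^{-\alpha}+\delta)$. Moreover, both $\delta$ and $\lambda^\epsilon\delta$ are at most $D^\epsilon\delta^{1-\epsilon}$. Hence (24) implies (8). If there is no such $J$, the right side of (8) is at least $D$ for a suitable $C$, and any output will do. This completes the proof of Theorem 3. $\square$

**Proof of Corollary 2.** Fix $\epsilon\in(0,1)$, a number $\gamma'$ with $\gamma<\gamma'<1/(m+1)$, and an integer $B\ge2$ with $\gamma B/(B-1)<\gamma'$. Use the construction above for $\gamma'$, and fix

$$0<\beta<\min\{\alpha,1/(1+\epsilon)\}.$$

Divide the evaluations into consecutive blocks of lengths $N=B,B^2,\dots$. In a block of length $N$, run the method of Step 4 with $\delta=D/N$, taking for $\lambda$ the largest power of $\Lambda$ not exceeding $N^\beta$. For large $N$, we have $J\ge1$ and (22). In the finitely many other blocks, act arbitrarily. Let $\xi_t$ be the output of the last completed block, or $z$ if there is none.

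By summability, only $o(N)$ indices of a block outside $F$ have $\Delta_t>D/N$. Hence every sufficiently late block contains at most $\gamma'N$ faults. Since $\lambda^{1+\epsilon}\delta\to0$, inequality (24) gives $\|\xi_t-T\xi_t\|=O(t^{-\beta})$. If $\gamma<\gamma_0$, we may take $\gamma'=\gamma_0$ and $\beta=1-\epsilon$.

Finally, suppose that $E$ is a uniformly smooth Banach space and $K$ is closed. Let $z_\lambda\in K$ solve $\lambda z_\lambda-(\lambda-1)Tz_\lambda=z$. By Reich's theorem [23], $z_\lambda$ converges in norm to a fixed point of $T$ as $\lambda\to\infty$. As in (14), the distance $\|x-z_\lambda\|$ is at most the left side of (23), which tends to zero. Thus $\xi_t$ converges to the same fixed point. $\square$

## 7. Conclusions

Approximating a fixed point of a product of $m$ non-expansive self-mappings does not require all the errors to be small. In the settings of Theorems 2 and 3, any proportion below $1/(m+1)$ of a given number of evaluations may be arbitrary, and no deterministic method tolerates a larger proportion. In an infinite-dimensional Hilbert space, with the other evaluations exact, each fault costs exactly $m+1$ evaluations.

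We have not determined the exact rate when the other evaluations are also inexact. We do not know whether the factor $(D/\delta)^\epsilon$ in Theorem 3 can be replaced by a logarithm. We also do not know whether $\alpha$ can be taken close to $1$ for every $\gamma<1/(m+1)$, since near the threshold our construction gives only a small positive exponent.
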